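# Superlinear convergence of the affine scaling algorithm for convex quadratic programming without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsuchiya and Monteiro showed that a suitable choice of stepsizes makes the primal affine scaling algorithm two-step superlinearly convergent on linear programming problems. We extend their theorem to every convex quadratic programming problem that has an interior feasible point and an optimal solution. Nondegeneracy, strict complementarity and boundedness of the optimal set are not assumed. Each iteration minimizes the objective function over a Dikin ellipsoid, and only the radius is controlled. In exact arithmetic, the algorithm either stops at an optimal solution or its objective values converge with two-step Q-order at least 12/11. The order is 4/3 or more if a strictly complementary solution exists. For linear programs the same algorithm attains the known rates of Saigal. When the algorithm does not stop, the iterates converge to a relative interior point of the optimal set and the dual estimates converge to the analytic center of the dual optimal set, with the corresponding R-orders.

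*Keywords:* Interior point algorithms; Affine scaling algorithm; Convex quadratic programming; Superlinear convergence; Strict complementarity

## 1. Introduction

Dikin's affine scaling (AS) algorithm [1] moves from an interior feasible point to the minimizer of the objective function over an ellipsoid scaled by that point. It has no centering term, and its only free parameter is the length of the step. For degenerate linear programming (LP) problems, the long-step version, which covers a fraction $\lambda$ of the distance to the boundary, was proved globally convergent by Dikin [3] for $\lambda=\frac12$ and by Tsuchiya and Muramatsu [15] for $\lambda\le\frac23$.

Tsuchiya and Monteiro [14] discovered that a step with $\lambda=\frac12$ acts asymptotically as a Newton centering step. By alternating such steps with nearly full ones, they obtained two-step superlinear convergence of any Q-order below $\frac43$. Saigal [8,9] raised the two-step order to $\frac32$, and obtained three-step quadratic convergence by using two centering steps. To our knowledge these are the best published rates, and they concern LP only.

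For convex quadratic programming (QP), the AS algorithm was studied by Ye and Tse [18]. Sun [11] proved global convergence at a linear rate without nondegeneracy assumptions, for a radius that depends on the data. Monteiro and Tsuchiya [6] proved global convergence for a radius independent of the data. We know of no superlinear convergence result for this algorithm on general convex QP problems.

The main obstacle is that a QP problem need not have a strictly complementary solution. This is known to obstruct superlinear convergence of the standard primal–dual methods [7,17]. Mizuno [5] and Sturm [10] designed primal–dual algorithms that overcome it. For bound constrained problems satisfying strong second order conditions, Heinkenschloss, Ulbrich and Ulbrich [4] overcame it by modifying the Coleman–Li scaling and projecting the step.

In this paper we prove that Dikin's algorithm needs no change other than a rule for the radius. The rule has an integer parameter $\ell\ge1$. It gives the following Q-orders for the objective values on any convex QP problem with an interior feasible point and an optimal solution, unless it stops at an optimal solution (Theorem 5.6).

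| Problem | Convergence |
|---|---|
| any such QP problem, $\ell=1$ | two-step order at least $12/11$ and three-step order at least $6/5$ |
| a strictly complementary solution exists, $\ell=1$ | two-step order at least $4/3$ |
| LP, or all dual optimal slacks are zero | two-step order $3/2$ for $\ell=1$, three-step order $2$ for $\ell=2$ |

For LP the algorithm is a long-step AS algorithm. The theorem thus contains the superlinear convergence theorem of [14] and the rates of Saigal. What is new is the case of a quadratic objective function.

Section 2 describes the algorithm and its basic properties. Section 3 studies the stepsize $\frac12$. We show that the vanishing variables separate into two blocks, one of the order of the objective gap and the other of the order of its square root, and that each block becomes centered. Section 4 estimates the effect of an arbitrary step on each block.

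Section 5 presents the superlinearly convergent variant. The use of $\frac12$ as a corrector stepsize comes from [14]. The new difficulty is that both blocks must be reduced and recentered with a single parameter. We resolve it by keeping the blocks at different scales and letting them overtake each other in turn, so that the corrector of one block is also the predictor of the other. Section 6 contains some remarks.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $\max(w)$ for the largest component of $w$, and $w_I$ for the subvector indexed by $I$. An empty subvector has norm zero. We put $X=\operatorname{diag}(x)$. The relation $\alpha\asymp\beta$ between positive quantities means $\alpha=O(\beta)$ and $\beta=O(\alpha)$. In statements about a sequence, these relations refer to large $k$, and the constants may depend on the sequence but not on $k$.

## 2. Affine scaling algorithm

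We consider the problem
$$
\text{minimize } f(x)=c^Tx+\tfrac12x^TQx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}
$$
where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. The following assumptions are in force throughout.

**Assumption 1.** $A$ has rank $m$.

**Assumption 2.** Problem (1) has a feasible point $x^0>0$.

**Assumption 3.** The optimal value $f^*$ of (1) is attained.

Define
$$
\begin{aligned}
\mathcal L&=\{(x,s):Ax=b,\ s-Qx-c\in\operatorname{Range}(A^T)\},\\
\mathcal L_0&=\{(p,q):Ap=0,\ q-Qp\in\operatorname{Range}(A^T)\}.
\end{aligned}
$$
Differences of points of $\mathcal L$ lie in $\mathcal L_0$. For $(p,q)\in\mathcal L_0$ and $Az=0$ we have
$$
z^Tq=z^TQp,\qquad\text{and in particular}\quad p^Tq\ge0. \tag{2}
$$
For $(x,s)\in\mathcal L$ and $Az=b$ we have
$$
f(z)=f(x)+s^T(z-x)+\tfrac12(z-x)^TQ(z-x). \tag{3}
$$

An *optimal pair* is a point $(x,s)\in\mathcal L$ with $x,s\ge0$ and $x^Ts=0$. By (3), the optimal pairs form a product $\mathcal P^*\times\mathcal D^*$, where $\mathcal P^*$ is the optimal set of (1). The set $\mathcal D^*$ is bounded, because $s^Tx^0\le f(x^0)-f^*$ on it.

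Let $B_*$ be the set of indices that are positive at some point of $\mathcal P^*$, and let $N_*$ be the corresponding set for $\mathcal D^*$. Let $J_*$ contain the remaining indices. We call $(B_*,N_*,J_*)$ the *optimal partition*. A strictly complementary solution exists exactly when $J_*=\emptyset$, which is always so if $Q=0$. The *analytic center* $s^a$ of $\mathcal D^*$ is the maximizer of $\sum_{i\in N_*}\log s_i$ over $\mathcal D^*$, with $s^a=0$ if $N_*=\emptyset$.

We use two known facts. The first is elementary linear algebra, and the second is due to Dikin [2] (see also [16]).

**Lemma 2.1.** *Let $F$ be a matrix.*

(a) *There is a constant $C$ such that, whenever $Fw=h$ is solvable, every $z$ lies within distance $C\|Fz-h\|$ of a solution.*

(b) *If $F$ has full row rank, then $(FD^2F^T)^{-1}FD^2$ is bounded as $D$ ranges over all positive diagonal matrices.*

**Lemma 2.2.** *Let $(B,N,J)$ be a partition of $\{1,\dots,n\}$. The following hold uniformly for $(p,q)\in\mathcal L_0$.*

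(a) $\|Qp\|=O(\|p_{N\cup J}\|+\|q_B\|)$.

(b) *If $Az=0$, then $z_N^Tq_N=O\big(\|z_N\|(\|Qp\|+\|q_{J\cup B}\|)\big)$.*

(c) *Within distance $O(\|p_N\|+\|q_B\|)$ of $(p,q)$ there is $(p',q')\in\mathcal L_0$ with $p'_N=0$ and $q'_B=0$. It satisfies $(p'_J)^Tq'_J\ge0$.*

**Proof.** Statement (c) follows from Lemma 2.1(a) and (2). In the same way, within distance $O(\|p_{N\cup J}\|+\|q_B\|)$ of $(p,q)$ there is $(p',q')\in\mathcal L_0$ with $p'_{N\cup J}=0$ and $q'_B=0$. Then $(p')^TQp'=(p')^Tq'=0$, so $Qp'=0$, and (a) follows.

Finally, $q-Qp$ is within distance $O(\|Qp\|+\|q_{J\cup B}\|)$ of some $q'\in\operatorname{Range}(A^T)$ with $q'_{J\cup B}=0$. Since $z_N^Tq'_N=z^Tq'=0$, we obtain (b). □

Given a feasible $x>0$ and a parameter $\mu>0$, the *AS step* is defined by
$$
\begin{gathered}
x^+=\operatorname{argmin}\Big\{f(z)+\frac\mu2\|X^{-1}(z-x)\|^2:Az=b\Big\},\\
d=x^+-x,\qquad u=-X^{-1}d,\qquad s^+=\mu X^{-1}u.
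\end{gathered}\tag{4}
$$
It is computed by solving one linear system. The point $x^+$ minimizes $f$ over the Dikin ellipsoid $\{z:Az=b,\ \|X^{-1}(z-x)\|\le\|u\|\}$, so choosing $\mu$ is a way of choosing the radius. The vector $s^+$ is the *dual estimate*. The optimality conditions of (4) give
$$
(x^+,s^+)\in\mathcal L,\qquad x_i^+=(1-u_i)x_i,\qquad x_i^+s_i^+=\mu u_i(1-u_i). \tag{5}
$$

We call $\lambda=\max(u)$ the *stepsize*. Thus $x^+>0$ if and only if $\lambda<1$. When $Q=0$, (4) is the usual long-step AS iteration with stepsize $\lambda$, and $s^+$ is the usual dual estimate at $x$.

**Lemma 2.3.** *Let $x>0$ be feasible with $f(x)\le f(x^0)$, let $\mu>0$, and put $\Delta=f(x)-f(x^+)$. Then $\Delta=\mu\|u\|^2+\frac12d^TQd$. Uniformly in $x$ and $\mu$,*
$$
d=O(\sqrt\Delta+\Delta),\qquad d=O(\Delta)\ \text{ if }Q=0,\qquad s^+=O(\|Qx^++c\|).
$$

**Proof.** The identity is (3), applied at $(x^+,s^+)$ with $z=x$. The value $f(x+z)$ depends on $z$ only through $Qz$ and $c^Tz$. Hence $d$ minimizes $\|X^{-1}z\|$ subject to $Az=0$, $Qz=Qd$ and $c^Tz=c^Td$. After dependent equations are deleted, the transpose of Lemma 2.1(b) gives $d=O(\|Qd\|+|c^Td|)$.

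Now $d^TQd\le2\Delta$ and $c^Td=-\Delta-x^TQd-\frac12d^TQd$. By (3) at an optimal pair, $x^TQx$ is bounded on the feasible level set. The bounds on $d$ follow.

Since $AX^2s^+=-\mu Ad=0$, we have $s^+=[I-A^T(AX^2A^T)^{-1}AX^2](Qx^++c)$. Lemma 2.1(b) gives the last bound. □

**Algorithm 1** (Affine Scaling Algorithm)

*Step* 0. Start from a feasible $x^0>0$ with $k=0$.

*Step* 1. Choose $\mu_k>0$ such that the step (4) from $x^k$ has stepsize $\lambda_k\in[\frac14,1)$. Denote its vectors $d,u,x^+,s^+$ by $d^k,u^k,x^{k+1},s^{k+1}$.

*Step* 2. Increase $k$ by one and go to Step 1.

A *half step* is a step with $\lambda=\frac12$. If several values of $\mu$ give this stepsize, any of them may be used.

If no half step exists at $x$, then (1) is solved at once. Indeed, $\max(u)$ is continuous in $\mu$ and tends to $0$ as $\mu\to\infty$, so in this case $x^+\ge x/2$ for every $\mu$. As $\mu\downarrow0$, $f(x^+)$ tends to $\inf\{f(z):Az=b\}$, which therefore equals $f^*$. Then $x^+$ converges to the minimizer on this affine space that is nearest to $x$ in the scaled norm. This limit is feasible and hence optimal.

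From now on we consider infinite sequences generated by Algorithm 1, and we put
$$
g_k=f(x^k)-\lim_{j\to\infty}f(x^j)>0,\qquad \sigma_k=\|X^ks^k\|_\infty .
$$
The next result adapts arguments of Tseng and Luo [12] and Sun [11] to long steps.

**Proposition 2.4.** *The following statements hold.*

(a) *$\sigma_{k+1}\le5\mu_k\|u^k\|^2\le5(g_k-g_{k+1})$ and $g_k=O(\sigma_k)$.*

(b) *There is $\theta\in(0,1)$ such that $g_{k+1}\le\theta g_k$ for all large $k$.*

(c) *$\{x^k\}$ converges to a point $x^\infty$, and $x^k-x^\infty=O(\sqrt{g_k})$. Moreover $d^k=O(\sqrt{g_k})$, and $d^k=O(g_k)$ if $Q=0$.*

(d) *$\{s^k\}$ is bounded.*

**Proof.** Since $\|u^k\|\ge\frac14$, we have $|u_i^k(1-u_i^k)|\le5\|u^k\|^2$. With (5) and Lemma 2.3, this gives the inequalities in (a). In particular $\sigma_k\to0$.

For an index set $I$, consider the linear system
$$
(x',s')\in\mathcal L,\qquad x'_I=0,\qquad s'_{I^c}=0 .
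$$
If it is solvable, (3) shows that $f(x')$ has the same value $f_I$ at all its solutions. If it is not, then $\|(x_I,s_{I^c})\|$ is bounded away from zero on $\mathcal L$.

Take $I=I_k=\{i:x_i^k\le|s_i^k|\}$. Then $(x^k_I,s^k_{I^c})=O(\sqrt{\sigma_k})$. For large $k$ the system is therefore solvable, and it has a solution with $x'-x^k=O(\sqrt{\sigma_k})$. By (3),
$$
f_{I}-f(x^k)=-(s_I^k)^Tx_I^k+(s^k_{I^c})^T(x'-x^k)_{I^c}+O(\sigma_k)=O(\sigma_k).
$$
There are finitely many values $f_I$, so $f_{I_k}=\lim_jf(x^j)$ for large $k$. This completes (a).

It follows that $g_{k+1}=O(g_k-g_{k+1})$, which is (b). Statements (c) and (d) now follow from Lemma 2.3 by summing a geometric series. □

In statements about the sequence, $B$ denotes the support of $x^\infty$ and $Z$ its complement. Since $x_B^k$ is bounded away from zero, every step (4) from $x^k$ satisfies
$$
u_B=O(\|d\|),\qquad s_B^+=O(\mu\|d\|). \tag{6}
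$$
In particular $u_B^k\to0$, and so $Z\ne\emptyset$.

## 3. Asymptotic behavior of the AS algorithm with stepsize 1/2

Throughout this section we assume that $\lambda_k=\frac12$ for all large $k$. In the proofs we abbreviate $x^k,x^{k+1},s^{k+1},d^k,u^k,\mu_k$ to $x,x^+,s^+,d,u,\mu$.

We first show that every vanishing variable has order $\mu_k$ or $\sqrt{\mu_k}$. These two orders are familiar for iterates near the central path [7]. Here they have to be derived without any centrality hypothesis.

**Lemma 3.1.** *The sequence $\{u^k\}$ is bounded, $g_{k+1}=O(\mu_k)$, and $\mu_k=O(g_k)$. Both $x^{k+1}-x^\infty$ and $x_Z^k$ are $O(\sqrt{\mu_k})$. There is $C$ such that $\mu_{k+j}\le C\theta^j\mu_k$ for all large $k$ and all $j\ge0$.*

**Proof.** By (3), (5), (6) and Proposition 2.4(c),
$$
0<g_{k+1}\le(s^+)^T(x^+-x^\infty)=\mu\Big(\sum_{i\in Z}u_i(1-u_i)+O(g_k)\Big).
$$
Each term of the sum is at most $\frac14$, so each is also bounded below. Hence $u$ is bounded. Proposition 2.4(a) now gives $g_{k+1}=O(\mu_k)$ and $\mu_k\le4g_k$. The remaining claims follow from Proposition 2.4(b),(c) and $x\le2x^+$. □

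The next lemma says that a variable of any other order hardly moves.

**Lemma 3.2.** *For every $\epsilon>0$ there is $K>1$ such that, for all large $k$, we have $|u_i^k|\le\epsilon$ whenever*
$$
x_i^k\le\mu_k/K\qquad\text{or}\qquad K\mu_k\le x_i^k\le\sqrt{\mu_k}/K .
$$

**Proof.** For the first range, use $u_i=x_is_i^+/\mu$ and the boundedness of $s^+$.

Suppose that the claim fails for the second range. Then there are an index $i$ and a subsequence along which $x_i/\mu\to\infty$, $x_i/\sqrt\mu\to0$ and $|u_i|>\epsilon$. Passing to a further subsequence, we may assume that $s^+\to\bar s$ and that all the ratios $x_j/\mu$ and $x_j/\sqrt\mu$ converge in $[0,\infty]$. Put
$$
S_0=\{j:\lim x_j/\mu<\infty\},\qquad S_2=\{j:\lim x_j/\sqrt\mu>0\},
$$
and let $S_1$ be the set of remaining indices, so that $i\in S_1$. From $s_j^+=\mu u_j/x_j$ we get $s^+_{S_1}\to0$ and $s^+_{S_2}=O(\sqrt\mu)$. Thus $\bar s$ vanishes outside $S_0$. Also $(x^\infty,\bar s)\in\mathcal L$.

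We have $Ad=0$, $d_{S_0}=O(\mu)$ and $d_{S_1}=o(\sqrt\mu)$. By Lemma 2.1(a) there is $z'=d+O(\mu)$ with $Az'=0$ and $z'_{S_0}=0$. The system $Az=0$, $z_{S_0}=0$, $z_{S_1}=z'_{S_1}$ is then solvable. By the same lemma it has a solution $z=O(\|z'_{S_1}\|)=o(\sqrt\mu)$.

For this $z$, (2) gives
$$
z^Ts^+=z^T(s^+-\bar s)=z^TQ(x^+-x^\infty)=o(\mu).
$$
On the other hand, $z^Ts^+=d_{S_1}^Ts^+_{S_1}+o(\mu)=-\mu\|u_{S_1}\|^2+o(\mu)$. Hence $u_{S_1}\to0$, a contradiction. □

**Lemma 3.3.** *There is a partition $Z=N\cup J$ such that $x_i^k\asymp\mu_k$ for $i\in N$ and $x_i^k\asymp\sqrt{\mu_k}$ for $i\in J$. Moreover $\mu_{k+1}\asymp\mu_k\asymp g_k$.*

**Proof.** Let $M_k=\sup_{j\ge0}\theta^{-j}\mu_{k+j}$. Then $M_k\asymp\mu_k$ and $M_{k+1}\le\theta M_k$. Apply Lemma 3.2 with $\epsilon=1-\theta^{1/4}$. After $K$ is enlarged, it holds with $M_k$ in place of $\mu_k$.

Fix $i\in Z$, and put $a_k=x_i^k/M_k$ and $a'_k=x_i^k/\sqrt{M_k}$. In one step neither ratio falls below half its value. If $|u_i^k|\le\epsilon$, both grow by a factor of at least $\theta^{-1/4}$. This happens whenever $a_k\le1/K$, so $\liminf a_k\ge1/(2K)$. If $\{a_k\}$ is bounded, we put $i$ in $N$.

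Otherwise $a_k\ge K$ for some arbitrarily large $k$, and this inequality persists. Indeed, if $a'_k\le1/K$ then $a_k$ grows, while if $a'_k>1/K$ then $a_{k+1}\ge1/(2K\sqrt{M_k})\ge K$. From then on $a'_k$ grows by the factor $\theta^{-1/4}$ whenever $a'_k\le1/K$. Hence $\liminf a'_k\ge1/(2K)$. By Lemma 3.1, $\{a'_k\}$ is bounded, and we put $i$ in $J$.

Finally, $Z\neq\emptyset$ and $x_i^{k+1}\asymp x_i^k$ imply $\mu_{k+1}\asymp\mu_k$. Lemma 3.1 then gives $\mu_k\asymp g_k$. □

We now show that each block becomes centered. The proof applies the local Karmarkar potential function of [13,3,15] to each block separately. For the block $J$, the objective gap is replaced by a seminorm.

**Theorem 3.4.** *For each nonempty $I\in\{N,J\}$ there are scalars $\rho^k_I$ such that $u_I^k-\rho_I^ke\to0$ and $\liminf\rho_I^k>0$.*

**Proof.** By Lemma 3.3 and (6), $s_J^+=O(\sqrt\mu)$ and $s_B^+=O(\mu^{3/2})$. Let $\bar s$ be an accumulation point of $\{s^k\}$. Then
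$$
(x^\infty,\bar s)\in\mathcal L,\qquad x^\infty_{N\cup J}=0,\qquad\bar s_{J\cup B}=0. \tag{7}
$$
Take $(p,q)=(x^+-x^\infty,s^+-\bar s)$, and let $z$ be $x-x^\infty$ or $x^+-x^\infty$. By Lemma 2.2(b), $z_N^Tq_N=O(\mu^{3/2})$. Clearly $z_B^Tq_B=O(\mu^2)$.

Write $\alpha=e^Tu_I$ and $\beta=\|u_I\|^2$, so that $x_I^Ts_I^+=\mu\alpha$ and $(x_I^+)^Ts_I^+=\mu(\alpha-\beta)$. If $I=N$, put $a=1$ and $\Lambda_k=\bar s^Tx^k$. The estimate of $z_N^Tq_N$ gives
$$
\Lambda_k=\mu\big(\alpha+O(\sqrt\mu)\big),\qquad\Lambda_{k+1}=\mu\big(\alpha-\beta+O(\sqrt\mu)\big). \tag{8}
$$
If $I=J$, put $a=2$ and $\Lambda_k=\|Q^{1/2}(x^k-x^\infty)\|$. Then (2) and the Cauchy–Schwarz inequality give
$$
\Lambda_k\Lambda_{k+1}\ge\mu\big(\alpha+O(\sqrt\mu)\big),\qquad\Lambda_{k+1}^2=\mu\big(\alpha-\beta+O(\sqrt\mu)\big). \tag{9}
$$

In both cases $\Lambda_k^a-\Lambda_{k+1}^a\ge\mu\beta-O(\mu^{3/2})$. For $a=2$ this uses $\Lambda_k^2-\Lambda_{k+1}^2\ge2\Lambda_{k+1}(\Lambda_k-\Lambda_{k+1})$. Since $\Lambda_k\to0$, summation yields
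$$
\Lambda_k^a\ge\sum_{j\ge k}\mu_j\|u_I^j\|^2-O(\mu_k^{3/2}).
$$
By Lemmas 3.1 and 3.3 there is a fixed $j_0$ with $x_I^{k+j_0}\le x_I^k/2$ for all large $k$. Hence $\|u_I^j\|\ge1-2^{-1/j_0}$ for some $j\in[k,k+j_0)$, and for this $j$ we have $\mu_j\asymp\mu_k$. Since also $\Lambda_k^a=O(\mu_k)$, we conclude that $\Lambda_k^a\asymp\mu_k$. Equivalently, $\Lambda_k\asymp x_i^k$ for $i\in I$. The potential
$$
\psi_k=\sum_{i\in I}\log(\Lambda_k/x_i^k)
$$
is therefore bounded.

By (8) and (9), $\alpha-\beta$ is bounded below by a positive constant. As $u$ is bounded and $\beta\ge\alpha^2/n$, the number $\rho=\beta/\alpha$ stays in a compact subset of $(0,1)$. Moreover $\Lambda_{k+1}/\Lambda_k\le(1-\rho)(1+O(\sqrt\mu))$. With $w=(\rho e-u_I)/(1-\rho)$ we obtain
$$
\psi_{k+1}-\psi_k\le-\sum_{i\in I}\log(1+w_i)+O(\sqrt\mu),\qquad e^Tw=\frac{1-\rho}{\rho}\|w\|^2. \tag{10}
$$

If $\rho\le\frac12$, then $u_i\le\frac12$ gives $\min(1,1+w_i)\ge1/(2(1-\rho))$. Hence
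$$
\log(1+w_i)\ge w_i-\frac{w_i^2}{2\min(1,1+w_i)}\ge w_i-(1-\rho)w_i^2,
$$
and the sum in (10) is at least $(1-\rho)(\rho^{-1}-1)\|w\|^2\ge\frac12\|w\|^2$. If $\rho>\frac12$, then $w$ is positive and bounded, so the sum is again at least a fixed positive multiple of $\|w\|^2$.

Since $\psi_k$ is bounded and $\sum_k\sqrt{\mu_k}<\infty$, it follows that $w\to0$. □

## 4. Technical results

We now analyze a single step with an arbitrary parameter $\mu$. For $(x,s)\in\mathcal L$ with $x>0$ and a nonempty index set $I$, define the *level* and the *centrality error* of $I$ by
$$
\nu_I=\frac{x_I^Ts_I}{|I|},\qquad\varepsilon_I=\Big\|\frac{X_Is_I}{\nu_I}-e\Big\|\quad(\text{when }\nu_I>0).
$$
We put $\nu_\emptyset=\varepsilon_\emptyset=0$. A superscript $+$ denotes values at $(x^+,s^+)$.

A partition $(B,N,J)$ is *admissible* if some $(\bar x,\bar s)\in\mathcal L$ has $\bar x_{N\cup J}=0$ and $\bar s_{J\cup B}=0$. The optimal partition is admissible, and by (7) so is the partition of Section 3. For a step with parameter $\mu$, define
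$$
\rho_N=\frac{\nu_N}{\mu},\qquad\rho_J=\frac{\nu_J}{\mu+\nu_J},\qquad r_I=\|u_I-\rho_Ie\|\quad(I=N,J). \tag{11}
$$

**Lemma 4.1.** *Let $(B,N,J)$ be admissible. The following hold uniformly for $(x,s)\in\mathcal L$ with $x>0$ and for $\mu>0$, whether or not $x^+$ is feasible.*

(a) *If $\nu_N>0$, then $r_N\le\rho_N\varepsilon_N+O(\eta\|x_N\|/\mu)$, where*
$$
\eta=\|Qd\|+\|s_{J\cup B}\|+\|s^+_{J\cup B}\| .
$$

(b) *If $\nu_J>0$, then $r_J\le\rho_J\varepsilon_J+O\big(\zeta(\|X_J^{-1}\|+\|X_J\|/\mu)\big)$, where*
$$
\zeta=\|x_N^+\|+\|s_B^+\|+(1-\rho_J)(\|x_N\|+\|s_B\|).
$$

**Proof.** (a) Put $w=u_N-\rho_Ne$, $q=s^+-s$ and $z=(x^+-\bar x)-(1-\rho_N)(x-\bar x)$. Then $(d,q)\in\mathcal L_0$, $Az=0$, and
$$
z_N=-X_Nw,\qquad X_Nq_N=\mu w+(\nu_Ne-X_Ns_N).
$$
Hence $\mu\|w\|^2\le\nu_N\varepsilon_N\|w\|+|z_N^Tq_N|$. By Lemma 2.2(b), the last term is $O(\|x_N\|\,\|w\|\,\eta)$.

(b) Put $w=u_J-\rho_Je$ and
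$$
(p,q)=(x^+-\bar x,\ s^+-\bar s)-(1-\rho_J)(x-\bar x,\ s-\bar s)\in\mathcal L_0 .
$$
Then $\|p_N\|+\|q_B\|\le\zeta$. Since $(1-\rho_J)/\mu=\rho_J/\nu_J$,
$$
X_J^{-1}p_J=-w,\qquad X_Jq_J/\mu=w+\rho_J(e-X_Js_J/\nu_J). \tag{12}
$$
Take $(p',q')$ from Lemma 2.2(c), and set $P=X_J^{-1}p'_J$ and $R=X_Jq'_J/\mu$. Then $P^TR\ge0$, so $\|P\|\le\|P+R\|$. The vectors $P$ and $R$ differ from those in (12) by $O(\zeta\|X_J^{-1}\|)$ and $O(\zeta\|X_J\|/\mu)$, respectively. The claim follows. □

The next lemma shows that $\rho_I=\frac12$ gives quadratic centering for either kind of block.

**Lemma 4.2.** *Let $I\in\{N,J\}$ be nonempty. Suppose that $0<\rho_I<1$ and*
$$
\phi_I=\frac{|1-2\rho_I|\,r_I+r_I^2}{\rho_I(1-\rho_I)}<1 .
$$
*Then*
$$
\Big|\frac{\nu_I^+}{\mu\rho_I(1-\rho_I)}-1\Big|\le\phi_I,\qquad\varepsilon_I^+\le\frac{\phi_I}{1-\phi_I}.
$$

**Proof.** Write $\rho=\rho_I$. By (5),
$$
x_i^+s_i^+/\mu=\rho(1-\rho)+(1-2\rho)(u_i-\rho)-(u_i-\rho)^2 .
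$$
Thus $X_I^+s_I^+=\mu\rho(1-\rho)(e+w)$ with $\|w\|\le\phi_I$. The mean of the components of $w$ is at most $\phi_I$ in absolute value, and subtracting it does not increase $\|w\|$. □

We also need an error bound for the variables that violate strict complementarity (cf. [7]).

**Lemma 4.3.** *Let $(B,N,J)$ be the optimal partition. Uniformly for $(x,s)\in\mathcal L$ with $x_J,s_J\ge0$,*
$$
\|(x_J,s_J)\|=O\big(\|X_Js_J\|^{1/2}+\|x_N\|+\|s_B\|\big).
$$

**Proof.** Fix an optimal pair with $x_B^*>0$ and $s_N^*>0$. If the claim fails, there is a sequence along which the expression on the right is $o(t)$, where $t=\|(x_J,s_J)\|>0$. Apply Lemma 2.2(c) to $(x-x^*,s-s^*)/t$. It shows that the unit vectors $(x_J,s_J)/t$ approach the subspace
$$
\{(p_J,q_J):(p,q)\in\mathcal L_0,\ p_N=0,\ q_B=0\}.
$$
An accumulation point thus yields $(p,q)\in\mathcal L_0$ with $p_N=0$, $q_B=0$, $0\ne(p_J,q_J)\ge0$ and $p_J^Tq_J=0$. Then $(x^*,s^*)+\alpha(p,q)$ is an optimal pair for small $\alpha>0$. This contradicts the definition of $J_*$. □

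## 5. A superlinearly convergent affine scaling algorithm

Fix an integer $\ell\ge1$ and let $L=2^\ell$. The algorithm takes half steps until a centrality test is passed, and then attempts a short cycle of predictor and corrector steps.

Each step of a cycle is specified by a *target* $(I,\rho)$. Its parameter is the value of $\mu$ that makes $\rho_I=\rho$ in (11) at the current iterate:
$$
\mu=\nu_N/\rho\quad\text{if }I=N,\qquad\mu=\nu_J(1-\rho)/\rho\quad\text{if }I=J. \tag{13}
$$

The test at $(x,s)=(x^k,s^k)$ uses $\sigma=\sigma_k$ and the sets
$$
B_k=\{i:x_i>\sigma^{1/4}\},\qquad N_k=\{i\notin B_k:s_i>\sigma^{1/4}\},\qquad J_k=(B_k\cup N_k)^c. \tag{14}
$$
In describing the test we write $B,N,J$ for these sets and put $Z=N\cup J$. If $Z=\emptyset$, the test fails.

*One block.* Suppose that exactly one of $N$ and $J$ is nonempty. Let $\omega=2$ if $Q=0$ or $N=\emptyset$, and let $\omega=1$ otherwise. Put
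$$
y=\|x_Z\|,\qquad\kappa=\varepsilon_Z+\frac{\|s_B\|}{\|s_Z\|}+y^\omega .
$$
The test is passed if
$$
0<\sigma\le2\nu_Z,\qquad\kappa\le y^{3\omega/4}. \tag{15}
$$
The cycle then consists of the target $(Z,1-\delta)$, where $\delta=(\kappa^L/y^\omega)^{1/(L+\omega)}$, followed by $\ell$ copies of $(Z,\frac12)$.

*Two blocks.* Suppose that $N$ and $J$ are both nonempty. The test is passed if $\nu_J>0$ and
$$
\sigma\le2\nu_N,\qquad\sigma\le\nu_J^{0.91},\qquad\varepsilon_N\le\nu_J^{0.49},\qquad\varepsilon_J\le\nu_J^{0.25}. \tag{16}
$$
The cycle then consists of the targets $(N,1-\delta)$, $(J,\frac12)$, $(N,\frac12)$, where $\delta=\nu_J^{1.1}/\nu_N$.

**Algorithm SQA**

*Step* 0. Take a half step from a feasible $x^0>0$. Set $k=1$ and start with an empty list of targets.

*Step* 1. If the list is empty, perform the test. If it is passed, put the cycle on the list. The sets $N$ and $J$ stay fixed during the cycle.

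*Step* 2. If the list is nonempty, remove its first target and compute $\mu$ by (13). Accept $\mu_k=\mu$ if this number is defined and positive and gives a stepsize in $[\frac14,1)$. In all other cases, empty the list and let $\mu_k$ be the parameter of a half step.

*Step* 3. Compute $(x^{k+1},s^{k+1})$ by (4), increase $k$ by one, and go to Step 1.

If a required half step does not exist, the algorithm stops with the optimal solution described in Section 2. Otherwise it is an instance of Algorithm 1, and we assume this below. We denote by $\mathcal K$ the set of iterations at which the test is performed and passed.

The idea of the two-block cycle can be seen in the example $f(x)=x_1+\frac12x_2^2$ on $\mathbb R^2_+$. Here $\nu_N=x_1$ and $\nu_J=x_2^2$, and a step gives
$$
\nu_N^+=\nu_N\Big(1-\frac{\nu_N}{\mu}\Big),\qquad\nu_J^+=\nu_J\Big(\frac{\mu}{\mu+\nu_J}\Big)^2 .
$$
The first step of the cycle pushes $\nu_N$ far below $\nu_J$. The second has $\mu=\nu_J$, so it is a corrector for $J$ and hardly affects $N$. The third has $\mu=2\nu_N\ll\nu_J$. It is a corrector for $N$, and at the same time it pushes $\nu_J$ down to about $4\nu_N^2/\nu_J$, far below $\nu_N$.

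We first establish global convergence, and then show that eventually every cycle is completed and followed at once by another.

**Lemma 5.1.** *The test is passed infinitely often.*

**Proof.** Suppose not. Then for all large $k$ the test is performed and fails, and a half step is taken. Let $(B,N,J)$ be the partition of Section 3. By (5) and Theorem 3.4, each nonempty block $I$ satisfies $\nu_I\asymp\mu_k\asymp\sigma_k$ and $\varepsilon_I\to0$ at $(x^k,s^k)$. Hence $s_i^k\asymp1$ on $N$ and $s_i^k\asymp\sqrt{\mu_k}$ on $J$. The sets (14) therefore equal $B,N,J$ for large $k$. By (6), $s_B^k=O(\mu_k^{3/2})$, and $s_B^k=O(\mu_k^2)$ if $Q=0$.

Put $h_k=\sqrt{\mu_k}$ if there are two blocks, and $h_k=y^\omega$ if there is one. The $O$-terms in Lemma 4.1 are $O(h_k)$ in every case:

- With two blocks, $\eta=O(\sqrt{\mu_k})$ and $\zeta=O(\mu_k)$.
- If $J=\emptyset$, then $y\asymp\mu_k$, and $\eta=O(\mu_k)$ by Lemma 2.2(a). If also $Q=0$, then $\eta=O(\mu_k^2)$.
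- If $N=\emptyset$, then $y^2\asymp\mu_k$ and $\zeta=O(\mu_k^{3/2})$.

Thus $r_I\le\rho_I\varepsilon_I+O(h_k)\to0$. By Theorem 3.4, $c_0\le\rho_I\le\frac12+o(1)$ for some $c_0\in(0,\frac12)$. Lemma 4.2 now gives
$$
\varepsilon_I^+\le\Big(\frac{|1-2\rho_I|}{1-\rho_I}+o(1)\Big)\varepsilon_I+O(h_k). \tag{17}
$$

With one block, $\max(u^k)=\frac12$ forces $\rho_Z\to\frac12$. Since $h_{k+1}\asymp h_k$, (17) gives $\varepsilon_Z=O(h_k)$. Also $\|s_B\|/\|s_Z\|=O(h_k)$. Hence $\kappa=O(y^\omega)$ and $\sigma/\nu_Z\to1$. So (15) holds for large $k$, a contradiction.

With two blocks, put $t_k=\|x_N^k\|^{1/2}$ if $I=N$ and $t_k=\|x_J^k\|$ if $I=J$. Then $t_k\asymp h_k$ and $t_{k+1}\ge(1-\rho_I+o(1))t_k$. Since $(1-2\rho)/(1-\rho)^2=1-\rho^2/(1-\rho)^2$, (17) implies
$$
\varepsilon_I^+/t_{k+1}\le(1-c_0^2+o(1))\,\varepsilon_I/t_k+O(1).
$$
Hence $\varepsilon_I=O(\sqrt{\mu_k})$, and the last three conditions of (16) hold for all large $k$.

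Suppose that $\max(u^k)$ were attained in $J$ for all large $k$. Then $u_J^k\to e/2$, and Lemma 3.3 would give $\mu_k^{1/k}\to\frac14$. This is impossible, because $x_N^{k+1}\ge x_N^k/2$ and $\|x_N^k\|\asymp\mu_k$. So $u_N^k\to e/2$ along a subsequence. Along it, (5) gives $\nu_N^+=(\frac14+o(1))\mu_k$ and $\sigma_{k+1}\le\mu_k/4$. Thus the first condition of (16) also holds infinitely often, a contradiction. □

**Theorem 5.2.** *The limit $x^\infty$ lies in the relative interior of $\mathcal P^*$. For large $k\in\mathcal K$, the sets (14) form the optimal partition. Along $\mathcal K$ we have $\varepsilon_{N_*},\varepsilon_{J_*}\to0$, $s_{B_*}=O(\sigma)$, and*
$$
x_i\asymp\nu_{N_*}\quad(i\in N_*),\qquad x_i\asymp\sqrt{\nu_{J_*}}\quad(i\in J_*).
$$

**Proof.** By Proposition 2.4, $x^k-x^\infty=O(\sqrt{\sigma_k})$. So $B_k$ equals the support $B$ of $x^\infty$ for all large $k$, and $s_B=O(\sigma)$.

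Let $k\to\infty$ in $\mathcal K$. By (15) and (16), the centrality errors tend to zero. Since $1/0.91<1.1$, we get $x_is_i\ge\sigma^{1.1}$ for $i\in Z$, and in particular $s_Z>0$. Every accumulation point of $\{s^k\}_{k\in\mathcal K}$ thus forms an optimal pair with $x^\infty$. Hence $B\subseteq B_*$.

Take an optimal pair with $x^*_{B_*}>0$ and $s^*_{N_*}>0$. From $(x-x^*)^T(s-s^*)\ge0$ we obtain
$$
(x_Z^*)^Ts_Z+x^Ts^*\le x^Ts-(x_B^*)^Ts_B=O(\sigma).
$$
An index $i\in B_*\cap Z$ would have $s_i=O(\sigma)$ and so $x_is_i=O(\sigma^{3/2})$, which is impossible. Therefore $B=B_*$, and $x^\infty$ is a relative interior point of $\mathcal P^*$.

The same inequality gives $x_{N_*}=O(\sigma)$, so $s_i$ is at least a positive multiple of $\sigma^{0.1}$ on $N_*$. Lemma 4.3 gives $s_{J_*}=O(\sqrt\sigma)$. Hence $N_k=N_*$ and $J_k=J_*$.

If $N_*\ne\emptyset$, then $\sigma\le2\nu_{N_*}$ and $s$ is bounded, so $x_i\asymp\nu_{N_*}$ on $N_*$. If $J_*\ne\emptyset$, the test gives $\sigma=O(\sqrt{\nu_{J_*}})$. Lemma 4.3 then bounds both $x_i$ and $s_i$ by $O(\sqrt{\nu_{J_*}})$ on $J_*$. Since $x_is_i\asymp\nu_{J_*}$, the last claim follows. □

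From now on $(B,N,J)$ is the optimal partition and $g=f(x)-f^*$. We call a subsequence of iterates *regular* if, along it, $\varepsilon_N,\varepsilon_J\to0$ and
$$
x_i\asymp\nu_N\ \ (i\in N),\qquad x_i\asymp\sqrt{\nu_J}\ \ (i\in J),\qquad\|s_B\|^2=O(\nu_N+\nu_J).
$$
Then $s_i\asymp1$ on $N$ and $s_i\asymp\sqrt{\nu_J}$ on $J$. By Theorem 5.2, the subsequence indexed by $\mathcal K$ is regular.

**Lemma 5.3.** *The following hold along a regular subsequence.*

(a) *$g\asymp\nu_N+\nu_J$, and the sets (14) eventually equal $B,N,J$.*

(b) *Consider trial steps (4) with positive parameters $\mu\ge\nu_N$. Then $u=O(1)$, $u_B\to0$ and $s_B^+=O(\mu\sqrt g)$. If $Q=0$, then $s_B^+=O(\mu g)$. Moreover $\|Qd\|=O(\|x_Z\|+\|s_B\|+\|s_B^+\|)$, and the nonempty blocks satisfy*
$$
r_N\le\rho_N\big(\varepsilon_N+O(\eta)\big),\qquad
r_J\le\rho_J\varepsilon_J+O\Big(\frac{\nu_N+\|s_B^+\|+(1-\rho_J)\|s_B\|}{(1-\rho_J)\sqrt{\nu_J}}\Big). \tag{18}
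$$

(c) *Suppose in addition that every nonempty block has $\rho_I<1$ and $r_I=o(\rho_I(1-\rho_I))$, and that some block has $\rho_I\ge\frac12$. Then the trial steps are eventually accepted, and for the nonempty blocks*
$$
\nu_N^+\asymp(1-\rho_N)\nu_N,\qquad\nu_J^+\asymp(1-\rho_J)^2\nu_J,\qquad\varepsilon_I^+=O(\phi_I).
$$
*The new iterates form a regular subsequence if $\|s_B^+\|^2=O(\nu_N^++\nu_J^+)$.*

**Proof.** Fix $s^*\in\mathcal D^*$ with $s_N^*>0$.

(a) By (3),
$$
g=(s^*)^Tx+\tfrac12(x-x^\infty)^TQ(x-x^\infty).
$$
By Lemma 2.2(a), the quadratic term is $O(\|x_Z\|^2+\|s_B\|^2)$. Hence $g=O(\nu_N+\nu_J)$. Conversely, $x_N=O(g)$ by the same identity, and $\|x_J\|^2=O(g)$ by Proposition 2.4(c). The claim about (14) follows from $B_k=B$, $s_i\asymp1$ on $N$, and $s_J=O(\sqrt\sigma)$.

(b) Put $P=X^{-1}(x^+-x^\infty)$ and $R=X(s^+-s^*)/\mu$. Then $P^TR\ge0$ by (2). Since $\mu\ge\nu_N$, the vector $Xs^*/\mu$ is bounded, and so is
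$$
P+R=e-X^{-1}x^\infty-Xs^*/\mu .
$$
Hence $R$ and $u=R+Xs^*/\mu$ are bounded.

By (3), $f(x^+)\ge f^*+(s^*)^Tx^+\ge f^*-O(\nu_N)$, even if $x^+$ is infeasible. So $\Delta=O(g)$ in Lemma 2.3, and (6) gives the bounds on $u_B$ and $s_B^+$. The bound on $Qd$ follows from Lemma 2.2(a). Finally, (18) follows from Lemma 4.1 and the identity
$$
\frac1{\sqrt{\nu_J}}+\frac{\sqrt{\nu_J}}{\mu}=\frac1{(1-\rho_J)\sqrt{\nu_J}} .
$$

(c) On each block $I$, we have $u_i=(1+o(1))\rho_I$ and $1-u_i=(1+o(1))(1-\rho_I)$. So the stepsize eventually lies in $[\frac14,1)$, and $x_i^+\asymp(1-\rho_I)x_i$. Also $\phi_I\to0$. It remains to apply Lemma 4.2, noting that $\mu\rho_N=\nu_N$ and $\mu\rho_J=(1-\rho_J)\nu_J$. □

**Lemma 5.4.** *Suppose that $N$ or $J$ is empty. For all large $k\in\mathcal K$, the cycle is completed and $k+\ell+1\in\mathcal K$. The iterates at each position of the cycle form a regular subsequence and satisfy $\varepsilon_Z=O(y^{\omega/L})$. Moreover,*
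$$
g_{k+j}\asymp g_k^{\gamma}\quad(k\in\mathcal K,\ 1\le j\le\ell+1),\qquad\text{where }\gamma=\frac{L(1+\omega)}{L+\omega}.
$$

**Proof.** Consider first steps from a regular subsequence with targets $(Z,\rho)$, where $\frac12\le\rho<1$ and $\kappa=o(1-\rho)$. We apply Lemma 5.3(b).

- If $Z=N$, then $\mu\asymp g\asymp y$ and $\|s_Z\|\asymp1$. We have $s_B^+=O(y^{3/2})$ and $Qd=O(y+\|s_B\|)$. When $Q=0$, we have $s_B^+=O(y^2)$ and $Qd=0$. In either case $\eta=O(\kappa)$, and (18) gives $r_Z=O(\kappa)$. Hence $\|s_Z^+\|\asymp1$.
- If $Z=J$, then $g\asymp y^2$, $\mu\asymp(1-\rho)y^2$ and $\|s_Z\|\asymp y$. We have $s_B^+=O((1-\rho)y^3)$, and (18) again gives $r_Z=O(\kappa)$. Hence $\|s_Z^+\|\asymp(1-\rho)y$.

In both cases $\|s_B^+\|/\|s_Z^+\|=O(y^\omega)$, and Lemma 5.3(c) applies. The condition $\|s_B^+\|^2=O(\nu_Z^+)$ is immediate for $Z=J$. For $Z=N$ it follows from $y^2\le\kappa=o(1-\rho)$. The steps are therefore accepted, the new iterates are regular, and
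$$
y^+\asymp(1-\rho)y,\qquad\kappa^+=O\Big(\frac{|1-2\rho|\kappa+\kappa^2}{1-\rho}+y^\omega\Big). \tag{19}
$$

Now let $y,\kappa,\delta$ be the values at $k\in\mathcal K$, and let $y_j,\kappa_j$ be the values after $j$ steps. By (15) and $L\ge2$, we have $\delta\to0$. The definition of $\delta$ gives
$$
\xi:=\kappa/\delta=(\kappa y)^{\omega/(L+\omega)}\to0,\qquad\xi^L=(\delta y)^\omega .
$$
So (19) applies to the predictor step, and yields $y_1\asymp\delta y$ and $\kappa_1=O(\xi)$. It then applies to each corrector step, and yields
$$
y_{j+1}\asymp\delta y,\qquad\kappa_{j+1}=O(\kappa_j^2+\xi^L)=O(\xi^{2^j})\qquad(1\le j\le\ell).
$$
In particular $\kappa_j=O(y_j^{\omega/L})$ for $1\le j\le\ell+1$, and $\kappa_{\ell+1}=O(y_{\ell+1}^\omega)$.

The last step has $\mu\asymp\nu_Z^+$, so $s_B^+=o(\nu_Z^+)$ and $\sigma_{k+\ell+1}/\nu_Z^+\to1$. By Lemma 5.3(a), the test is passed at $k+\ell+1$.

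Consequently, every sufficiently late cycle starts with $\kappa\asymp y^\omega$. Then $\delta\asymp y^{\omega(L-1)/(L+\omega)}$ and $\delta y\asymp y^\gamma$. The last claim follows because $g\asymp y$ if $Z=N$, and $g\asymp y^2$ if $Z=J$. □

**Lemma 5.5.** *Suppose that $N$ and $J$ are nonempty. For all large $k\in\mathcal K$, the cycle is completed and $k+3\in\mathcal K$. The iterates at each position of the cycle form a regular subsequence. If $\tau$ denotes the value of $\nu_J$ at $k$, they satisfy:*

| iterate | $\nu_N\asymp$ | $\nu_J\asymp$ | $\varepsilon_N$ | $\varepsilon_J$ | $s_B$ |
|---|---|---|---|---|---|
| $k+1$ | $\tau^{1.1}$ | $\tau$ | $O(\tau^{0.3})$ | $O(\tau^{0.25})$ | $O(\tau^{1.1})$ |
| $k+2$ | $\tau^{1.1}$ | $\tau$ | $O(\tau^{0.3})$ | $O(\tau^{0.5})$ | $O(\tau^{1.5})$ |
| $k+3$ | $\tau^{1.1}$ | $\tau^{1.2}$ | $O(\tau^{0.6})$ | $O(\tau^{0.4})$ | $O(\tau^{1.6})$ |

**Proof.** At iterate $k$ we have $\tau\le\sigma\le\tau^{0.91}$, $\sigma/2\le\nu_N\le\sigma$, $g\asymp\sigma$ and $s_B=O(\sigma)$. Hence $\tau^{0.19}\le\delta\le2\tau^{0.1}$.

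In each of the three steps, we first use (18) to show that $r_J=O(\rho_J)$. Since $\mu\rho_J\le\nu_J=O(\tau)$, this gives $s_J^+=\mu X_J^{-1}u_J=O(\sqrt\tau)$. By Lemma 5.3(b), the other terms of $\eta$ are also $O(\sqrt\tau)$. Therefore
$$
r_N=O\big(\rho_N(\varepsilon_N+\sqrt\tau)\big). \tag{20}
$$

*First step.* Here $\mu\asymp\sigma$, $1-\rho_N=\delta$, $\rho_J\asymp\tau/\sigma$ and $1-\rho_J\asymp1$. Also $s_B^+=O(\sigma^{1.5})=O(\tau^{1.1})$. By (18) and (20),
$$
r_J/\rho_J=O(\tau^{0.25}+\sigma^2\tau^{-1.5})=O(\tau^{0.25}),\qquad r_N/\delta=O(\tau^{0.49-0.19})=O(\tau^{0.3}).
$$
Lemma 5.3(c) gives acceptance, regularity and the first row.

*Second step.* Here $\mu=\nu_J\asymp g\asymp\tau$, $\rho_J=\frac12$ and $\rho_N\asymp\tau^{0.1}$. Also $s_B^+=O(\tau^{1.5})$. We obtain
$$
r_J=O(\tau^{0.25}+\tau^{1.1-0.5})=O(\tau^{0.25}),\qquad r_N/\rho_N=O(\tau^{0.3}).
$$
Since $\phi_J=4r_J^2$, Lemma 5.3(c) gives acceptance, regularity and the second row.

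*Third step.* Here $\mu=2\nu_N\asymp\tau^{1.1}$, $g\asymp\tau$, $\rho_N=\frac12$ and $1-\rho_J\asymp\tau^{0.1}$. Also $s_B^+=O(\tau^{1.6})$. We obtain
$$
r_J=O(\tau^{0.5}+\tau^{1.1-0.1-0.5})=O(\tau^{0.5}),\qquad r_N=O(\tau^{0.3}).
$$
Thus $\phi_J=O(\tau^{0.4})$ and $\phi_N=4r_N^2=O(\tau^{0.6})$. Lemma 5.3(c) gives acceptance, regularity and the third row.

At iterate $k+3$ we therefore have
$$
\sigma=(1+o(1))\nu_N\asymp\nu_J^{11/12},\qquad\varepsilon_N=O(\nu_J^{1/2}),\qquad\varepsilon_J=O(\nu_J^{1/3}).
$$
These exponents exceed $0.91$, $0.49$ and $0.25$, respectively. By Lemma 5.3(a), the test is passed at $k+3$ when $k$ is large. □

We can now state the main result.

**Theorem 5.6.** *Let $Q$ be symmetric positive semidefinite and let Assumptions 1–3 hold. From any feasible $x^0>0$, Algorithm SQA either stops at an optimal solution or generates an infinite sequence with the following properties, where $g_k=f(x^k)-f^*\to0$.*

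(a) *If $J_*=\emptyset$ or $N_*=\emptyset$, then*
$$
g_{k+\ell+1}\asymp g_k^\gamma,\qquad\gamma=\frac{2^\ell(1+\omega)}{2^\ell+\omega},
$$
*where $\omega=2$ if $Q=0$ or $N_*=\emptyset$, and $\omega=1$ otherwise.*

(b) *If $J_*\ne\emptyset$ and $N_*\ne\emptyset$, then $g_{k+2}=O(g_k^{12/11})$ and $g_{k+3}\asymp g_k^{6/5}$.*

(c) *$\{x^k\}$ converges to a relative interior point $x^\infty$ of $\mathcal P^*$, and $\{s^k\}$ converges to the analytic center $s^a$ of $\mathcal D^*$. For some $t>0$,*
$$
\|x^k-x^\infty\|+\|s^k-s^a\|=O(g_k^t).
$$
*Hence the R-orders of both sequences are at least the orders in (a) or (b).*

*In particular, for $\ell=1$ the objective values converge two-step superlinearly with Q-order at least $12/11$.*

**Proof.** By Lemmas 5.1, 5.4 and 5.5, the algorithm eventually performs complete cycles without interruption.

In case (a), any $\ell+1$ consecutive steps then contain exactly one predictor. By Lemma 5.4, the predictor raises $g$ to the power $\gamma$ and the correctors preserve $g$, both up to bounded factors. This proves (a).

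In case (b), let $k\in\mathcal K$ be large. Apply Lemma 5.3(a) and Lemma 5.5 to the current cycle and to the two adjacent ones. They show that $g_k,\dots,g_{k+5}$ have the exact orders
$$
\tau^{11/12},\quad\tau,\quad\tau,\quad\tau^{11/10},\quad\tau^{6/5},\quad\tau^{6/5}.
$$
The two-step exponents at the three positions of the cycle are $\frac{12}{11}$, $\frac{11}{10}$ and $\frac65$. Each three-step exponent is $\frac65$. This proves (b).

The primal part of (c) follows from Theorem 5.2 and Proposition 2.4(c). For the dual part, note that the whole sequence is eventually regular. Hence $s_{J\cup B}=O(\sqrt g)$, which settles the case $N=\emptyset$.

Let $N\ne\emptyset$. By Lemmas 5.4 and 5.5, $\varepsilon_N=O(g^t)$ for some $t\in(0,\frac12]$. By Lemma 2.1(a), there is $s'=s+O(\sqrt g)$ with $(x^\infty,s')\in\mathcal L$ and $s'_{J\cup B}=0$. On $N$ we have $s'_i\asymp1$ and $x_i/\nu_N=1/s'_i+O(g^t)$.

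The vector $w=s'-s^a$ lies in $\operatorname{Range}(A^T)$ and is supported on $N$. Hence $x_N^Tw_N=(x-x^\infty)^Tw=0$. Since $s^a\pm\alpha w\in\mathcal D^*$ for small $\alpha$, the definition of $s^a$ gives $\sum_{i\in N}w_i/s_i^a=0$. Therefore
$$
\sum_{i\in N}\frac{w_i^2}{s'_is_i^a}=\sum_{i\in N}w_i\Big(\frac1{s_i^a}-\frac1{s'_i}\Big)=\sum_{i\in N}w_i\Big(\frac{x_i}{\nu_N}-\frac1{s'_i}\Big)=O(\|w\|g^t).
$$
Thus $w=O(g^t)$, and (c) follows. □

## 6. Concluding remarks

We have shown that control of the radius alone makes the AS algorithm two-step superlinearly convergent on convex QP problems satisfying Assumptions 1–3, including those with no strictly complementary solution. A half step requires the solution of a scalar equation for $\mu$, as a step of prescribed radius does. Only finitely many half steps are taken. Afterwards $\mu$ is given by (13), and each iteration solves one linear system.

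The results are asymptotic and assume exact arithmetic. The constants depend on the problem and on the sequence generated, and we have no bound on the number of iterations that precede the fast phase. We have not tested the algorithm numerically.

The exponents in the two-block test were chosen to keep the verification short, and we do not claim that the orders $12/11$ and $6/5$ are best possible. It would be interesting to know whether the two-step order $4/3$ can be reached on every convex QP problem. Another question is whether the separation into two blocks proved in Section 3 extends to smooth convex objective functions with quadratic growth.
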